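\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Statistical Query Lower Bound for Agnostically Learning Intersections of Halfspaces with Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

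\begin{document}
\maketitle

\begin{abstract}
We revisit the agnostic learning of intersections of $k$ halfspaces over $\R^n$ under the Gaussian distribution. \citet{hssv22} proved that a Statistical Query (SQ) algorithm reaching excess error $\eps$ needs $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\Omega(\log k/\log\log k+1/\eps^2)}$. We give a short proof of this theorem from textbook facts. It shows that a concept is hard to learn whenever it correlates with a bounded function of very small noise stability. Two such functions, a centered random polytope and a sine wave, account for the two terms in the exponent. The proof also removes the $\log\log k$ factor, so for constant $\eps$ the exponent matches the upper bound of \citet{kos08} up to a constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{intersection of $k$ halfspaces} labels a point of $\R^n$ positive when the point satisfies each of $k$ linear inequalities. Under Gaussian marginals, $L^1$ polynomial regression \citep{kkms08} learns this class agnostically, to any constant excess error, in time $n^{O(\log k)}$ \citep{kos08}.

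The main evidence that this running time cannot be improved comes from the Statistical Query (SQ) model of \citet{kearns98}. For excess error $\eps$, \citet{dkpz21} proved an SQ lower bound with exponent $\tilde\Omega(\sqrt{\log k}/\eps)$. The main theorem of \citet{hssv22} raises the exponent to $\Omega(\log k/\log\log k+1/\eps^2)$, for all $k=2^{O(n^{0.245})}$ and all $\eps\ge n^{-c}$, where $c>0$ is a small constant. Its proof combines four substantial results from other papers. We give a direct proof that needs none of them and yields a slightly stronger bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let $k\le\exp(n^{1/4})$, and let $\eps\ge n^{-1/8}$ be bounded away from $\frac12$. Under Gaussian marginals, an SQ algorithm cannot agnostically learn intersections of $k$ halfspaces to excess error $\eps$ unless it makes $2^{n^{\Omega(1)}}$ queries or uses tolerance $n^{-\Omega(\log k+1/\eps^2)}$.
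\end{theorem}

This contains the theorem of \citet{hssv22} over its whole range of parameters. (Some upper bound on $\eps$ is necessary, and their proof assumes $\eps\le\frac18$.) We are not aware of an earlier proof without the $\log\log k$ factor. The only tools we use are the Hermite expansion, hypercontractivity, the Hahn--Banach theorem and standard tail estimates.

\subsection{Techniques}\label{sec:techniques}

To cover the full range of $k$, \citet{hssv22}:
\begin{enumerate}
\item[(a)] invoke the theorem of \citet{dkpz21} that turns $L^1$ approximate degree into an SQ lower bound;
\item[(b)] bound that degree in terms of $k$ by playing the algorithm of \citet{kkms08} against a membership query lower bound of \citet{ds21}; and
\item[(c)] bring in $\eps$ through a theorem of \citet{ganzburg02} on approximating the sign function, together with a lemma on the degree of conjunctions.
\end{enumerate}
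For $k=O(n^{0.49})$ they also give an alternative to (b), which estimates the Hermite coefficients of a cube and then iterates a truncation infinitely often.

We work instead with the noise stability $\Stab[u]=\E[u(x)u(x')]$, where $x$ and $x'$ are $\frac12$-correlated Gaussians. Our steps are as follows.
\begin{enumerate}
\item[(a$'$)] If a concept correlates with a bounded function $u$ that has $\Stab[u]\le e^{-s}$, then learning it needs tolerance $n^{-\Omega(s)}$. One application of Hahn--Banach removes the low-degree part of $u$, and the result is used to generate the labels.
\item[(b$'$)] A random intersection of $k$ halfspaces, minus its pointwise mean, has noise stability $k^{-\Omega(1)}$. The reason is that two correlated points rarely violate the same constraint.
\item[(c$'$)] The function $\sin(x/(4\eps))$ has correlation at least $3\eps$ with a halfspace and noise stability $e^{-\Omega(1/\eps^2)}$.
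\end{enumerate}
What keeps (b$'$) and (c$'$) short is that $u$ need not be the concept itself. It need not be exactly orthogonal to anything, either. In particular, we never compute a Hermite coefficient.

\subsection{Related work}\label{sec:related}

\citet{dftww15} introduced the use of resilient functions for agnostic SQ lower bounds. They also derived approximate resilience from small low-degree weight on the Boolean cube, and \citet{hssv22} carried this step over to Gaussian space. Our Lemma~\ref{lem:correct} replaces their truncation arguments. \citet{lm25} combine noise sensitivity with the Boolean framework to prove lower bounds for hierarchical functions. Hahn--Banach duality was brought to the Gaussian problem by \citet{dkpz21}, who also relate approximate degree to the noise sensitivity of the concept itself at small noise rates. Duality and hypercontractivity appear together in the univariate arguments of \citet{dgkpx26} and \citet{dk26}.

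Lemma~\ref{lem:sq} is a version of the SQ lower bound of \citet{dkpz21}, and we include its proof to keep the paper self-contained. A block embedding reduces it to the hidden-direction setting of \citet{dks17}, where the usual correlation argument applies \citep{bfjkmr94,szorenyi09,fgrvx17}.

The random polytope is due to \citet{nazarov03}. Variants of it underlie the lower bounds of \citet{kos08} and \citet{ds21}. \citet{dns24} use it to approximate the Euclidean ball, and they deduce the existence of very noise-sensitive convex sets from \citet{ds21}. Its Boolean analogue is the random DNF of \citet{talagrand96}, whose noise sensitivity was studied by \citet{mo03}. Oscillating or periodic labels were used to prove hardness for a single halfspace by \citet{dkz20}, \citet{dkr23} and \citet{dk26}.

On the algorithmic side, \citet{psw26} obtain the exponent $O(\log k\cdot\log(1/\eps)/\eps^2)$. We do not close the gap between this product and the sum in Theorem~\ref{thm:informal}.

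\subsection{Organization}

Sections~\ref{sec:criterion}, \ref{sec:polytope} and~\ref{sec:arbitrary} carry out (a$'$), (b$'$) and (c$'$), and Section~\ref{sec:arbitrary} ends with the main theorem. Appendix~\ref{sec:discussion}, which the main proof does not use, recovers the other SQ lower bounds of \citet{hssv22}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Functions in Gaussian space}

For functions on $\R^m$, the norms $\|f\|_q$ and the inner product $\ip fg$ are taken with respect to $\calN(0,I_m)$. Let $\calP_{m,d}$ be the space of polynomials on $\R^m$ of degree at most $d$. Jointly Gaussian vectors $x,x'\sim\calN(0,I_m)$ are \emph{$\rho$-correlated} if $\E[x'x^\top]=\rho I_m$. For such a pair we set
\[
\Stab_\rho[u]:=\E[u(x)u(x')],\qquad \Stab[u]:=\Stab_{1/2}[u].
\]
The next two facts can be found in \citet[Chapters~9 and~11]{odonnell14}.

\begin{fact}[Hermite expansion]\label{fact:hermite}
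Every $u\in L^2$ is an orthogonal sum $\sum_{j\ge0}u^{=j}$, where $u^{\le d}:=\sum_{j\le d}u^{=j}$ is the projection of $u$ onto $\calP_{m,d}$. For $\rho\in[-1,1]$, we have $\Stab_\rho[u]=\sum_j\rho^j\|u^{=j}\|_2^2$.
\end{fact}

\begin{fact}[Hypercontractivity]\label{fact:hyper}
Every $p\in\calP_{m,d}$ satisfies $\|p\|_4\le3^{d/2}\|p\|_2$.
\end{fact}

We write $\phi$ for the standard normal density and $\bar\Phi(t):=\int_t^\infty\phi$ for its tail. Recall that $\bar\Phi(t)\le e^{-t^2/2}$ for $t\ge0$, and that $\bar\Phi(t)\sim\phi(t)/t$ as $t\to\infty$.

\subsection{Agnostic learning and Statistical Queries}

Let $\calD$ be a distribution on $\R^n\times\bits$ whose first marginal is $\calN(0,I_n)$. An SQ algorithm adaptively submits queries $q:\R^n\times\bits\to[-1,1]$, each with a tolerance, and an oracle returns $\E_{\calD}[q]$ up to that tolerance. The algorithm \emph{agnostically learns} a class $\calC$ to excess error $\eps$ if, for every such $\calD$ and every valid oracle, it outputs with probability at least $\frac23$ a hypothesis $h:\R^n\to\bits$ with
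\[
\Pr_{\calD}[h(x)\ne y]\le\inf_{f\in\calC}\Pr_{\calD}[f(x)\ne y]+\eps .
\]

\begin{definition}
The class $\calC$ is \emph{$(\eps,\tau)$-hard} if every SQ algorithm that agnostically learns it to excess error $\eps$ requires more than $2^{n^{1/4}}$ queries or a query of tolerance less than $\tau$.
\end{definition}

Hardness is preserved when $\tau$ is increased or $\calC$ is enlarged. Concepts take the value $1$ on the set they describe and $-1$ elsewhere. The \emph{embeddings} of $f:\R^m\to\bits$ are the functions $x\mapsto f(Px)$ with $P\in\R^{m\times n}$ and $PP^\top=I_m$. If $f$ is an intersection of $k$ halfspaces, so are its embeddings.

\subsection{Resilience}

\begin{definition}
A function $g:\R^m\to[-1,1]$ is \emph{$d$-resilient} if it is orthogonal to $\calP_{m,d}$.
\end{definition}

By Fact~\ref{fact:hermite}, a $d$-resilient function $g$ satisfies
\begin{equation}\label{eq:resilient}
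|\Stab_\rho[g]|\le|\rho|^{d+1}\qquad\text{for all }\rho\in[-1,1].
\end{equation}

\section{Hardness of SQ learning via noise stability}\label{sec:criterion}

This section proves the criterion behind both terms of the lower bound. Throughout the section, $n$ exceeds an absolute constant, $m\le n^{0.6}$, and $\calC$ is a class that contains all embeddings of some $f:\R^m\to\bits$.

\begin{theorem}\label{thm:criterion}
Let $0<s\le n^{1/4}$. If some $u:\R^m\to[-1,1]$ satisfies
\[
\Stab[u]\le e^{-s}\qquad\text{and}\qquad\ip fu>2\eps+3e^{-s/4},
\]
then $\calC$ is $(\eps,n^{-s/400})$-hard.
\end{theorem}

The proof has two ingredients. The first turns $u$ into a resilient function, and the second turns a resilient function into a hard instance.

\begin{lemma}\label{lem:correct}
Let $u:\R^m\to[-1,1]$, let $0<\rho<1$ and $d\ge0$, and put $\alpha:=(3/\sqrt\rho)^d\sqrt{\Stab_\rho[u]}$. There is a $d$-resilient $g$ with $\|g-u\|_\infty\le2\alpha$.
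\end{lemma}

\begin{lemma}\label{lem:sq}
Let $0\le d\le n^{1/4}$ and $\tau:=n^{-(d+1)/50}$. If some $d$-resilient $g$ satisfies $\ip fg>2\eps+\tau$, then $\calC$ is $(\eps,\tau)$-hard.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Apply Lemma~\ref{lem:correct} with $\rho=\frac12$ and $d=\lfloor s/8\rfloor$. Since $3\sqrt2<e^2$, we have $\alpha\le e^{2d-s/2}\le e^{-s/4}$. For large $n$ we also have $\tau\le n^{-s/400}\le e^{-s/4}$. Hence $\ip fg\ge\ip fu-2\alpha>2\eps+\tau$, and Lemma~\ref{lem:sq} applies.
\end{proof}

\subsection{Removing the low-degree part (Proof of Lemma~\ref{lem:correct})}

Let $p\in\calP_{m,d}$. H\"older's inequality and Fact~\ref{fact:hyper} give $\|p\|_2^3\le\|p\|_1\|p\|_4^2\le3^d\|p\|_1\|p\|_2^2$, so $\|p\|_2\le3^d\|p\|_1$. Fact~\ref{fact:hermite} gives $\|u^{\le d}\|_2^2\le\rho^{-d}\Stab_\rho[u]$. Therefore
\[
|\ip up|\le\|u^{\le d}\|_2\,\|p\|_2\le\alpha\|p\|_1 .
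\]
By Hahn--Banach, the functional $p\mapsto\ip up$ extends from $\calP_{m,d}$ to $L^1$ with norm at most $\alpha$. The dual of $L^1$ is $L^\infty$, so some $r:\R^m\to[-\alpha,\alpha]$ has $\ip rp=\ip up$ for all $p\in\calP_{m,d}$. Then $g:=(u-r)/(1+\alpha)$ is $d$-resilient, and $|g-u|=|r+\alpha u|/(1+\alpha)\le2\alpha$. \qed

\subsection{Hiding a resilient function (Proof of Lemma~\ref{lem:sq})}

Let $N:=\lfloor n^{0.4}\rfloor$, and cut the first $mN\le n$ coordinates of $x\in\R^n$ into blocks $x^{(1)},\dots,x^{(N)}\in\R^m$. For $v$ in $V:=\{\pm N^{-1/2}\}^N$, put
\[
P_vx:=\sum_{j=1}^Nv_jx^{(j)},\qquad f_v(x):=f(P_vx),\qquad g_v(x):=g(P_vx).
\]
Then $P_vP_{v'}^\top=(v\cdot v')I_m$. So $f_v\in\calC$, and the vectors $P_vx$ and $P_{v'}x$ are $(v\cdot v')$-correlated. By \eqref{eq:resilient}, $|\ip{g_v}{g_{v'}}|\le|v\cdot v'|^{d+1}$.

\paragraph{A fixed function correlates with few $g_v$.}
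Fix $\psi:\R^n\to[-1,1]$. Let $B$ be the set of $v$ with $|\ip\psi{g_v}|>\tau$, and let $\beta:=|B|/|V|$. We claim that $\beta\le e^{-\Omega(n^{0.3})}$, and we may assume $\beta>0$.

By Hoeffding's inequality, for each $v$ the fraction of $v'\in V$ with $|v\cdot v'|>n^{-1/20}$ is at most $\delta:=2e^{-n^{0.3}/4}$. Let $\sigma_v$ be the sign of $\ip\psi{g_v}$. Cauchy--Schwarz gives
\[
\tau^2\le\big\langle\psi,\E_{v\in B}[\sigma_vg_v]\big\rangle^2
\le\big\|\E_{v\in B}[\sigma_vg_v]\big\|_2^2
\le\E_{v,v'\in B}|v\cdot v'|^{d+1}
\le n^{-(d+1)/20}+\frac\delta\beta .
\]
For large $n$ we have $n^{-(d+1)/20}\le\tau^2/2$, so $\beta\le2\delta/\tau^2$. The claim follows because $\tau^{-2}=e^{O(n^{1/4}\log n)}$.

\paragraph{The adversary.}
Let $\calD_v$ have Gaussian $x$ and labels with $\E[y\mid x]=g_v(x)$. Let $\calD_0$ have Gaussian $x$ and independent uniform labels. Every query can be written as $\psi_0(x)+y\psi(x)$ with $|\psi|\le1$, and its expectations under $\calD_v$ and $\calD_0$ differ by $\ip\psi{g_v}$. The oracle for $\calD_v$ returns the $\calD_0$-expectation when this is within $\tau$ of the truth, and returns the truth otherwise.

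Suppose that a learner makes at most $2^{n^{1/4}}$ queries, all of tolerance at least $\tau$. Fix its coins and run it with exact answers from $\calD_0$. This determines its queries and its output $h$, independently of $v$. Apply the claim to the function $\psi$ of each query, and to $h$. By a union bound, for all but an $o(1)$ fraction of $v$, the run on $\calD_v$ is identical to this run and $|\ip h{g_v}|\le\tau$. For such $v$,
\[
\Pr_{\calD_v}[h(x)\ne y]=\frac{1-\ip h{g_v}}2\ge\frac{1-\tau}2>\frac{1-\ip fg}2+\eps=\Pr_{\calD_v}[f_v(x)\ne y]+\eps .
\]
Averaging over the coins, we find a $v$ on which the learner fails with probability $1-o(1)$. \qed

\section{Hardness of SQ learning to constant excess error via random polytopes}\label{sec:polytope}

We now obtain the $\log k$ term.

\begin{theorem}\label{thm:polytope}
For each $\eta\in(0,\frac12)$ there is a $k_0$ such that the following holds for all sufficiently large $n$. If $k_0\le k\le\exp(n^{1/4})$ and $\eps\le\frac12-\eta$, then the class of intersections of $k$ halfspaces is $(\eps,n^{-(\ln k)/2400})$-hard.
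\end{theorem}

This follows from Theorem~\ref{thm:criterion} and the next lemma. Take $m=\lceil C\ln^2k\rceil\le n^{0.6}$ and $s=(\ln k)/6$, and choose $k_0\ge C$ with $3k_0^{-1/24}<\eta$. Then $\ip fu\ge1-\eta\ge2\eps+\eta>2\eps+3e^{-s/4}$.

\begin{lemma}\label{lem:polytope}
For each $\eta\in(0,\frac12)$ there is a $C\ge2$ with the following property. Whenever $k\ge C$ and $m\ge C\ln^2k$, there are an intersection of $k$ halfspaces $f:\R^m\to\bits$ and a function $u:\R^m\to[-1,1]$ such that
\[
\ip fu\ge1-\eta\qquad\text{and}\qquad\Stab[u]\le k^{-1/6}.
\]
\end{lemma}

The proof uses one elementary inequality. If $(I_1,J_1),\dots,(I_k,J_k)$ are i.i.d.\ pairs of $\{0,1\}$-valued random variables, then
\begin{equation}\label{eq:cov}
\Cov\Big(\prod_iI_i,\ \prod_iJ_i\Big)\le k\Pr[I_1=J_1=0].
\end{equation}
Indeed, the left side is $a^k-b^k$ with $a=\E[I_1J_1]$ and $b=\E[I_1]\,\E[J_1]$. We have $a-b=\Cov(1-I_1,1-J_1)\le\Pr[I_1=J_1=0]$, and $t\mapsto t^k$ is increasing and $k$-Lipschitz on $[0,1]$.

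\begin{proof}[Proof of Lemma~\ref{lem:polytope}]
It suffices to prove the conclusion eventually along any sequence with $k\to\infty$ and $m/\ln^2k\to\infty$. All limits below refer to such a sequence. Define $\theta$ by $\bar\Phi(\theta)=(\ln2)/k$. Then $e^{-\theta^2/2}=k^{-1+o(1)}$, and so $\theta^2=o(\sqrt m)$. Draw $w_1,\dots,w_k\sim\calN(0,I_m)$ independently, and let
\[
f(x):=2\prod_{i=1}^k\mathbf 1\{w_i\cdot x\le\theta\sqrt m\}-1,\qquad\bar f(x):=\E_w[f(x)].
\]

\emph{Correlation.} For $x\neq0$ we have $\bar f(x)=2(1-\bar\Phi(\lambda\theta))^k-1$, where $\lambda:=\sqrt m/\|x\|$. For Gaussian $x$, the variable $\lambda^{-2}$ has mean $1$ and variance $2/m=o(\theta^{-4})$. Hence $\theta^2(\lambda^2-1)\to0$ in probability. Since $\bar\Phi(t)\sim\phi(t)/t$, it follows that $k\bar\Phi(\lambda\theta)\to\ln2$, and thus $\bar f(x)\to0$, in probability.

Let $\gamma:=\eta/3$. The set $S:=\{x:|\bar f(x)|\le\gamma\}$ does not depend on $w$, and eventually it has Gaussian measure at least $1-\gamma$. Define
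\[
u:=\frac{(f-\bar f)\,\mathbf 1_S}{1+\gamma}.
\]
For every outcome of $w$, we have $|u|\le1$ and $\ip fu\ge(1-\gamma)^2/(1+\gamma)\ge1-\eta$.

\emph{Stability.} Let $x,x'$ be $\frac12$-correlated. Apply \eqref{eq:cov} for each fixed pair $(x,x')$, and note that a pair violating the first constraint at both points has $w_1\cdot(x+x')>2\theta\sqrt m$. This gives
\[
\E_w\Stab[u]=\E_{x,x'}\bigg[\frac{\mathbf 1_S(x)\mathbf 1_S(x')}{(1+\gamma)^2}\Cov_w\big(f(x),f(x')\big)\bigg]
\le4k\Pr\big[w_1\cdot(x+x')>2\theta\sqrt m\big].
\]
Given $w_1$, the variable $w_1\cdot(x+x')$ has law $\calN(0,3\|w_1\|^2)$. By a Chernoff bound, $\|w_1\|^2\le1.1m$ except with probability $e^{-\Omega(m)}$. Since $4/3.3>1.2$, the last probability in the display is eventually at most
\[
e^{-\Omega(m)}+\exp\Big(-\frac4{3.3}\cdot\frac{\theta^2}2\Big)\le k^{-1.2}.
\]
So some outcome of $w$ has $\Stab[u]\le4k^{-0.2}\le k^{-1/6}$.
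\end{proof}

\section{Hardness of SQ learning to arbitrary excess error}\label{sec:arbitrary}

The $1/\eps^2$ term comes from a single halfspace. The following bound is due to \citet{dkpz21}, who derived it from the theorem of \citet{ganzburg02}. Here it follows from Theorem~\ref{thm:criterion} in a few lines.

\begin{lemma}\label{lem:halfspace}
There is an absolute constant $\eps_0>0$ such that, for sufficiently large $n$ and $n^{-1/8}\le\eps\le\eps_0$, the class of halfspaces is $(\eps,n^{-1/(12800\eps^2)})$-hard.
\end{lemma}

\begin{proof}
Take $m=1$, $f=\sign$ and $u(x)=\sin(\omega x)$, where $\omega:=1/(4\eps)$. For $\frac12$-correlated $x,x'$, the variables $x-x'$ and $x+x'$ have variances $1$ and $3$. Hence
\[
\Stab[u]=\tfrac12\E\big[\cos\omega(x-x')-\cos\omega(x+x')\big]=\tfrac12\big(e^{-\omega^2/2}-e^{-3\omega^2/2}\big)\le e^{-s},
\]
where $s:=1/(32\eps^2)\le n^{1/4}$. Integration by parts and the Riemann--Lebesgue lemma give, as $\eps\to0$,
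\[
\ip fu=2\int_0^\infty\sin(\omega x)\phi(x)\,dx
=\frac2\omega\Big(\phi(0)+\int_0^\infty\cos(\omega x)\phi'(x)\,dx\Big)
=\big(8\phi(0)+o(1)\big)\eps .
\]
Since $8\phi(0)>3$, for small $\eps$ we have $\ip fu\ge3\eps>2\eps+3e^{-s/4}$. Now apply Theorem~\ref{thm:criterion}.
\end{proof}

A sum of two terms is at most twice the larger one, so the two constructions do not need to be combined.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
For each $\eta\in(0,\frac12)$ there is a $c>0$ such that the following holds for all sufficiently large $n$. Let $1\le k\le\exp(n^{1/4})$ and $n^{-1/8}\le\eps\le\frac12-\eta$. Then every SQ algorithm that agnostically learns intersections of $k$ halfspaces over $\R^n$ to excess error $\eps$, under Gaussian marginals, requires more than $2^{n^{1/4}}$ queries or a query of tolerance less than $n^{-c(\ln k+1/\eps^2)}$.
\end{theorem}

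\begin{proof}
Let $L:=\max\{\ln k,1/\eps^2\}$ and $L_0:=\max\{\ln k_0,1/\eps_0^2\}$. The class contains all halfspaces. If $L\ge L_0$, then Theorem~\ref{thm:polytope} or Lemma~\ref{lem:halfspace}, according to which term attains $L$, shows that the class is $(\eps,n^{-L/12800})$-hard. If $L<L_0$, then Lemma~\ref{lem:sq} with $f=g=\sign$ and $d=0$ shows that it is $(\eps,n^{-1/50})$-hard, and $\frac1{50}\ge\frac L{50L_0}$. Since $2L\ge\ln k+1/\eps^2$, we may take $c=\min\{\frac1{25600},\frac1{100L_0}\}$.
\end{proof}

\appendix

\section{Discussion}\label{sec:discussion}

The remaining SQ lower bounds of \citet{hssv22} also follow, each without its logarithmic loss. In the first two, $\eps$ ranges as in Theorem~\ref{thm:main}.

\paragraph{Bounded Gaussian surface area.}
Nazarov showed that an intersection of $k\ge2$ halfspaces has Gaussian surface area $O(\sqrt{\log k})$ \citep[Theorem~20]{kos08}. Let $\Gamma\le n^{1/8}$ exceed a suitable absolute constant, and apply Theorem~\ref{thm:main} with $\ln k$ a small multiple of $\Gamma^2$. This shows that the class of sets of surface area at most $\Gamma$ is $(\eps,n^{-\Omega(\Gamma^2+1/\eps^2)})$-hard.

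\paragraph{Convex subspace juntas.}
Every concept used in the proof of Theorem~\ref{thm:main} depends on at most $\max\{1,\lceil C\ln^2k\rceil\}$ directions. For $m\le\sqrt n$, take $k=\lfloor\exp(\sqrt{m/C})\rfloor$. This shows that the class of convex sets depending on at most $m$ directions is $(\eps,n^{-\Omega(\sqrt m+1/\eps^2)})$-hard.

\paragraph{Cubes.}
Let $k\le n^{0.6}$ be large, and let $f:\R^k\to\bits$ describe the cube $[-\theta,\theta]^k$ of Gaussian measure $\frac12$. Then $\E[f]=0$ and $e^{-\theta^2/2}=k^{-1+o(1)}$. Take $\rho=0.001$. If $|x_1|$ and $|x_1'|$ both exceed $\theta$, then one of $|x_1\pm x_1'|$ exceeds $2\theta$. So \eqref{eq:cov} gives
\[
\Stab_\rho[f]\le4k\Pr\big[|x_1|>\theta,\ |x_1'|>\theta\big]\le16k\,e^{-\theta^2/(1+\rho)}\le k^{-0.99}.
\]
Lemma~\ref{lem:correct}, with $u=f$ and $d=\lfloor(\ln k)/2000\rfloor$, has $\alpha\le100^dk^{-0.495}\le k^{-0.492}$. It therefore yields a $d$-resilient $g$ with $\ip fg\ge1-2k^{-0.492}$. For large $n$, the tolerance in Lemma~\ref{lem:sq} is at most $1/k$. Hence the class of embedded cubes is $\big(\frac12(1-k^{-0.49}),\,n^{-\Omega(\log k)}\big)$-hard.

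\end{document}
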